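# A short proof of the optimality conditions for second-order weakly composed radial epiderivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang (RAIRO-Oper. Res. 54 (2020) 949–959) used second-order weakly composed radial epiderivatives to obtain a necessary condition for Benson proper efficiency in constrained set-valued optimization. We prove their theorem at full strength by two inclusions of closed cones, with no approximating sequences. We also show that the multiplier rule which they deduce from it is false as stated, even for a scalar convex program. Under their convexity and compact base assumptions, we prove that rule with an added Slater-type condition. If their weak domination assumption holds as well, we characterize exactly when the multipliers exist. A short proof of their sufficient condition is included.

**Mathematics Subject Classification.** 90C26, 90C29, 90C46.

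**Keywords.** Set-valued optimization, radial cones, second-order radial epiderivatives, Benson proper efficiency, Lagrange multipliers.

## 1. Introduction

Optimality conditions for set-valued problems are usually expressed through conical approximations of a graph or an epigraph. Jahn *et al.* [7] studied second-order contingent epiderivatives. Li *et al.* [8] and Wang *et al.* [14] built second-order epiderivatives by taking the contingent cone twice, and Wang and Yu [15] gave second-order conditions for Benson proper efficiency. The radial constructions of Taa [12] and Flores-Bazán [6] take the whole set into account, and so lead to global conditions without convexity. Higher-order versions appear in [1, 2, 13].

Zhang and Wang [17] took the radial cone twice. Their central result, [17, Thm. 4.1], says that at a Benson proper efficient solution, and in a direction whose objective and constraint components are nonpositive, the resulting epiderivative avoids the set $-((C\setminus\{0\})\times\operatorname{int}D)$. Here $C$ and $D$ are the ordering cones. Their proof, the only earlier one known to us, unfolds the two radial cones into a doubly indexed sequence. It then shows that the points of this sequence are feasible beyond two nested thresholds, and passes to an iterated limit.

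Our aim is to remove this construction. A radial cone is the smallest closed cone containing a given set, so an inclusion in a closed cone need only be checked on that set. This principle is standard. It is used, for instance, for scalar first-order radial epiderivatives in [18, Sect. 2.1]. We apply it to two cones. The first absorbs the direction, and so reduces the second-order statement to a first-order one. The second encodes the implication "if the constraint component is strictly negative, then the objective component lies in Benson's cone". The complete proof consists of Theorem 3.1(i), Lemma 4.1 and the deduction of Theorem 4.1, and it uses only the definitions.

Zhang and Wang also state a multiplier rule [17, Thm. 4.2] and a sufficient condition [17, Thm. 4.3]. The multiplier rule cannot be proved as stated, because it is false. We give two counterexamples and prove corrected versions. For these we use the classical method of separating a compact base from a closed convex cone, familiar from the theory of proper efficiency [4, 9].

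Section 2 fixes the notation. Section 3 compares the second-order radial cone with a first-order cone. Section 4 contains the optimality conditions and the counterexamples.

## 2. Preliminaries and notations

Let $X$, $Y\ne\{0\}$ and $Z$ be real normed spaces. Let $C\subset Y$ and $D\subset Z$ be closed convex pointed cones with $\operatorname{int}C\neq\emptyset$, and put $Q=C\times D$. The dual cones are $C^+$ and $D^+$, and
$$C^{+i}=\{\phi\in Y^*:\phi(c)>0\ \text{ for all } c\in C\setminus\{0\}\}.$$
We write $\operatorname{cone}M=\{tm:t\ge0,\ m\in M\}$. A *base* of $C$ is a convex set $B$ with $0\notin\operatorname{cl}B$ and $C=\operatorname{cone}B$.

**Definition 2.1** (see [6, 12])**.** The *closed radial cone* of a nonempty set $A$ at $a$ is the set of limits of sequences $t_n(a_n-a)$ with $t_n>0$ and $a_n\in A$. In other words,
$$R(A,a)=\operatorname{cl}\bigcup_{t>0}t(A-a)=\operatorname{clcone}(A-a).$$

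Thus $R(A,a)$ is the smallest closed cone containing $A-a$. The formula makes sense for every $a$, and we do not require $a\in\operatorname{cl}A$.

**Definition 2.2** (see [17])**.** For $M\subset Y\times Z$, put
$$\operatorname{WMin}_QM=\{m\in M:M\cap(m-\operatorname{int}Q)=\emptyset\}.$$
The set $M$ has the *weak domination property* if $M\subset\operatorname{WMin}_QM+(\operatorname{int}Q\cup\{0\})$.

Given $E\subset X$, $F:E\to2^Y$ and $G:E\to2^Z$, consider the problem
$$\text{(SP)}\qquad \operatorname{Min}_C F(x)\quad\text{subject to}\quad x\in U:=\{x\in E:G(x)\cap(-D)\ne\emptyset\}.$$
Throughout the paper we fix
$$x_0\in U,\qquad y_0\in F(x_0),\qquad z_0\in G(x_0)\cap(-D),$$
and write
$$p=(x_0,y_0,z_0),\qquad K=\operatorname{clcone}(F(U)+C-y_0),$$
$$\operatorname{epi}(F,G)=\{(x,y,z):x\in E,\ y\in F(x)+C,\ z\in G(x)+D\}.$$

**Definition 2.3** (see [3])**.** The pair $(x_0,y_0)$ is a *Benson proper efficient solution* of (SP) if $K\cap(-C)=\{0\}$.

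**Definition 2.4** (see [17])**.** The map $(F,G)$ is *generalized $Q$-convex* at $p$ if $\operatorname{cone}(\operatorname{epi}(F,G)-p)$ is convex.

The only outside result we use is the following separation theorem, and it is needed only for the multiplier rules.

**Theorem 2.1** (see [10, Thm. 3.4])**.** *Let $A_1,A_2$ be disjoint nonempty convex subsets of a real normed space.*

(i) *If $A_1$ is open, there is a nonzero continuous linear functional $\ell$ with $\sup_{A_1}\ell\le\inf_{A_2}\ell$.*

(ii) *If $A_1$ is compact and $A_2$ is closed, there is a continuous linear functional $\ell$ with $\sup_{A_1}\ell<\inf_{A_2}\ell$.*

When $A_2$ is a cone, $\inf_{A_2}\ell=0$ in both cases, since a linear functional bounded below on a cone is nonnegative on it.

## 3. Second-order radial epiderivatives

**Definition 3.1** (see [17, Def. 3.1])**.** For $d=(u,v,w)\in X\times Y\times Z$, put
$$L=R\big(R(\operatorname{epi}(F,G),p),d\big),\qquad V(x)=\{(y,z):(x,y,z)\in L\}.$$
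The *second-order weakly composed radial epiderivative* of $(F,G)$ at $p$ in the direction $d$ is
$$D''_{wcr}(F,G)(x_0,y_0,z_0,u,v,w)(x)=\operatorname{WMin}_QV(x).$$
We abbreviate it to $D''(x)$.

Let $H$ be the projection of $\operatorname{epi}(F,G)-p$ onto $Y\times Z$, and let $P$ be the closed cone it generates:
$$H=\bigcup_{x\in E}(F(x)+C-y_0)\times(G(x)+D-z_0),\qquad P=\operatorname{clcone}H.$$
Clearly $0\in H$ and $H+Q\subset H$. Neither $H$ nor $P$ depends on $d$.

**Theorem 3.1.**

(i) *If $(v,w)\in-Q$, then $L\subset X\times P$.*

(ii) *For every $d$, we have $\operatorname{epi}(F,G)-p\subset L$.*

*Proof.* (i) For $h\in H$, $q\in Q$ and $t>0$, we have $th+q=t(h+q/t)\in P$. Taking closures gives $P+Q\subset P$. The closed cone $X\times P$ contains $\operatorname{epi}(F,G)-p$, so it contains $R(\operatorname{epi}(F,G),p)$. Since $-(v,w)\in Q$, it also contains $R(\operatorname{epi}(F,G),p)-d$, and therefore it contains $L$.

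(ii) Let $a\in\operatorname{epi}(F,G)-p$ and $t>0$. Then $a/t\in R(\operatorname{epi}(F,G),p)$, so $a-td=t(a/t-d)\in L$. Let $t\downarrow0$. □

**Remark 3.1.** If $(v,w)\in-Q$, the cone $\bigcup_{x\in X}V(x)$ lies between $H$ and $P$. Its closure is therefore $P$, whichever such direction is chosen.

## 4. Optimality conditions of problem (SP)

We first prove the necessary condition.

**Lemma 4.1.** *If $(y,z)\in P$ and $z\in-\operatorname{int}D$, then $y\in K$.*

*Proof.* The set
$$N=\{(y,z):y\in K\ \text{ or }\ z\notin-\operatorname{int}D\}$$
is a closed cone, so it suffices to check that $H\subset N$. Let $y\in F(x)+C-y_0$ and $z\in G(x)+D-z_0$, where $x\in E$, and suppose that $z\in-\operatorname{int}D$. Then $G(x)$ meets $z+z_0-D$, which is a subset of $-D$. Hence $x\in U$, and so $y\in K$. □

**Theorem 4.1.** *Let $(x_0,y_0)$ be a Benson proper efficient solution of* (SP)*, and let $(v,w)\in(-C)\times(-D)$. Then*
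$$D''(x)\cap\big(-((C\setminus\{0\})\times\operatorname{int}D)\big)=\emptyset\qquad\text{for all }x\in X.$$
*The same holds with the larger set $V(x)$ in place of $D''(x)$.*

*Proof.* Let $(y,z)\in V(x)$ with $y\in-C$ and $z\in-\operatorname{int}D$. Theorem 3.1(i) gives $(y,z)\in P$, and Lemma 4.1 then gives $y\in K\cap(-C)=\{0\}$. □

**Remark 4.1.** This is [17, Thm. 4.1], without the assumption $d\in R(\operatorname{epi}(F,G),p)$ made there.

We turn to multipliers. Put $\Theta=\bigcup_{x\in X}D''(x)$ and consider the equation
$$\inf\{\phi(y)+\psi(z):(y,z)\in\Theta\}=0.\tag{4.1}$$
Theorem 4.2 of [17] asserts that (4.1) holds for some $\phi\in C^{+i}$ and $\psi\in D^+$ under the following assumptions:

- (a) $d\in R(\operatorname{epi}(F,G),p)$ and $(v,w)\in-Q$;
- (b) $(F,G)$ is generalized $Q$-convex at $p$;
- (c) every nonempty $V(x)$ has the weak domination property;
- (d) $(x_0,y_0)$ is a Benson proper efficient solution of (SP);
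- (e) $C$ has a compact base.

The cone containing $\psi$ is written $D^*$ in [17], and we read it as $D^+$. The next two examples refute the assertion even if $\psi$ may be any element of $Z^*$. In both, $X=Y=Z=\mathbb R$, $C=D=\mathbb R_+$ and $d=0$, so (a) and (e) hold.

**Example 4.1.** Let $E=\mathbb R$, $F(x)=\{x\}$, $G(x)=\{x^2\}$ and $p=0$. Then $U=\{0\}$ and $K=\mathbb R_+$, so (d) holds. The epigraph $\{(x,y,z):y\ge x,\ z\ge x^2\}$ is convex, so (b) holds. Moreover,
$$L=\{(x,y,z):y\ge x,\ z\ge0\},\qquad V(x)=[x,\infty)\times[0,\infty).$$
The set $D''(x)$ is the boundary of the quadrant $V(x)$. Every other point of $V(x)$ is a boundary point plus a positive multiple of $(1,1)$, so (c) holds. But $(x,0)\in\Theta$ for every real $x$. Hence (4.1) forces $\phi=0$.

Adding the usual Slater condition $G(E)\cap(-\operatorname{int}D)\ne\emptyset$ does not repair the assertion.

**Example 4.2.** Let $E=\{0,1\}$, $p=(0,0,-1)$, and
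$$F(0)=\{0\},\quad G(0)=\{-1\},\qquad F(1)=\mathbb R,\quad G(1)=\{1\}.$$
The Slater condition holds at $0$. Again $U=\{0\}$ and $K=\mathbb R_+$, so (d) holds. The cone
$$\operatorname{cone}(\operatorname{epi}(F,G)-p)=(\{0\}\times\mathbb R_+^2)\cup\{(x,y,z):x>0,\ z\ge2x\}$$
is convex, so (b) holds. Its closure is $L=\{(x,y,z):x\ge0,\ z\ge2x\}$. For $x\ge0$ we get $V(x)=\mathbb R\times[2x,\infty)$ and $D''(x)=\mathbb R\times\{2x\}$, and (c) follows as before. But $\Theta=\mathbb R\times\mathbb R_+$, so (4.1) again forces $\phi=0$.

**Remark 4.2.** The separation step in [17] produces only a nonzero pair $(\phi,\psi)$. For the conclusion $\phi\in C^{+i}$, the authors refer to the method of [11]. The examples show that this conclusion needs a further hypothesis.

In the corrected rules we assume that $P$ is convex. This follows from (b), because $\operatorname{cone}H$ is the projection of $\operatorname{cone}(\operatorname{epi}(F,G)-p)$. It is the near-subconvexlikeness condition of Yang *et al.* [16], applied to $(F-y_0,G-z_0)$.

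**Lemma 4.2.** *Let $(v,w)\in-Q$, and let $\ell(y,z)=\phi(y)+\psi(z)$ be a nonzero continuous linear functional that is nonnegative on $P$. Then $\phi\in C^+$, $\psi\in D^+$, and* (4.1) *holds.*

*Proof.* Since $Q\subset P$, we have $\phi\in C^+$ and $\psi\in D^+$. Being nonzero, $\ell$ is positive on $\operatorname{int}Q$. By Theorem 3.1(i), $\ell\ge0$ on every $V(x)$, and hence on $\Theta$. In particular, $V(0)$ misses $-\operatorname{int}Q$. As $0\in V(0)$, it follows that $0\in D''(0)\subset\Theta$. □

**Theorem 4.2.** *Suppose that $(v,w)\in-Q$, $P$ is convex and $C$ has a compact base. If*
$$P\cap\big((-C)\times\{0\}\big)=\{(0,0)\},\tag{4.2}$$
*then* (4.1) *holds for some $\phi\in C^{+i}$ and $\psi\in D^+$. Under assumption* (c)*, the converse is also true.*

*Proof.* Let $B$ be a compact base of $C$. By (4.2), the compact convex set $(-B)\times\{0\}$ misses the closed convex cone $P$. Theorem 2.1(ii) gives $\ell=(\phi,\psi)$ with $\ell\ge0$ on $P$ and $\phi>0$ on $B$. Thus $\phi\in C^{+i}$, and Lemma 4.2 applies.

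Conversely, assume (c), and let $\ell=(\phi,\psi)\in C^{+i}\times D^+$ satisfy (4.1). Theorem 3.1(ii) and (c) give
$$H\subset\bigcup_{x\in X}V(x)\subset\Theta+Q.$$
Hence $\ell\ge0$ on $H$, and so on $P$. If $c\in C$ and $(-c,0)\in P$, then $\phi(c)\le0$, and therefore $c=0$. □

**Theorem 4.3.** *Suppose that $(v,w)\in-Q$, $P$ is convex, $C$ has a compact base and $\operatorname{int}D\ne\emptyset$. Let $(x_0,y_0)$ be a Benson proper efficient solution of* (SP)*.*

(i) *If some $x_1\in E$ satisfies*
$$F(x_1)\neq\emptyset\quad\text{and}\quad G(x_1)\cap(z_0-\operatorname{int}D)\ne\emptyset,\tag{4.3}$$
*then* (4.1) *holds for some $\phi\in C^{+i}$ and $\psi\in D^+$.*

(ii) *Otherwise,* (4.1) *holds with $\phi=0$ and some $\psi\in D^+\setminus\{0\}$.*

*Proof.* (i) By (4.3), there is $(y_1,z_1)\in H$ with $z_1\in-\operatorname{int}D$. Suppose that $c\in C$ and $(-c,0)\in P$. Since $P$ is a convex cone, $(-c+ty_1,tz_1)\in P$ for every $t>0$. Lemma 4.1 gives $-c+ty_1\in K$. Letting $t\downarrow0$, we obtain $-c\in K\cap(-C)=\{0\}$. So (4.2) holds, and Theorem 4.2 applies.

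(ii) Since $\operatorname{int}D+D\subset\operatorname{int}D$, the failure of (4.3) means that $H\subset Y\times(Z\setminus(-\operatorname{int}D))$. The set on the right is closed and invariant under positive scalars, so it contains $P$. The projection of $P$ onto $Z$ is thus a convex cone disjoint from $-\operatorname{int}D$. By Theorem 2.1(i), some $\psi\ne0$ is nonnegative on this projection. Apply Lemma 4.2 to $(0,\psi)$. □

**Remark 4.3.** Theorem 4.3 does not need weak domination. When $z_0=0$ and $F$ has nonempty values, (4.3) is the usual Slater condition.

Finally, we prove the sufficient condition.

**Theorem 4.4.** *Let $d$ be arbitrary, and suppose that $V(x-x_0)$ has the weak domination property for every $x\in U$. Suppose that $\phi\in C^{+i}$ and $\psi\in D^+$ satisfy $\psi(z_0)=0$ and*
$$\phi(y)+\psi(z)\ge0\qquad\text{for all }(y,z)\in\bigcup_{x\in U}D''(x-x_0).$$
*Then $(x_0,y_0)$ is a Benson proper efficient solution of* (SP)*.*

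*Proof.* Take $x\in U$, $y\in F(x)$ and $z\in G(x)\cap(-D)$. By Theorem 3.1(ii) and weak domination,
$$(y-y_0,z-z_0)\in V(x-x_0)\subset D''(x-x_0)+Q.$$
Hence $\phi(y-y_0)\ge-\psi(z-z_0)=-\psi(z)\ge0$. It follows that $\phi\ge0$ on $K$. Since $\phi<0$ on $-C\setminus\{0\}$, we conclude that $K\cap(-C)=\{0\}$. □

**Remark 4.4.** Theorem 4.4 contains [17, Thm. 4.3], where $d$ is restricted to $(\{0\}\times C\times D)\cap R(\operatorname{epi}(F,G),p)$. The proof follows the same line as in [17], with Theorem 3.1(ii) removing the restriction. Its last step is the standard scalarization argument (see [5]).

## 5. Concluding remarks

For directions with $(v,w)\in-Q$, taking the radial cone a second time does not enlarge the closed cone $P$ generated in the image space. The necessary condition of [17] therefore follows from the single first-order inclusion in Lemma 4.1.

The same cone governs the multiplier rule. Under the hypotheses of [17, Thm. 4.2], multipliers with $\phi\in C^{+i}$ exist exactly when (4.2) holds. Condition (4.3) guarantees this, while those hypotheses alone do not.
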